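\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\fa}{{\mathfrak A}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bJ}{{\mathbf J}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\conv}{\mathrm{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Linear-Size Codes for Entanglement Transmission over Arbitrarily Varying Quantum Channels}
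\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a constructive coding theorem for arbitrarily varying quantum channels with finite-dimensional input and output. The adversary may be unconstrained, or limited by a bounded cost function with a budget above the least cost. Every rate below the random code capacity is achieved without shared randomness by an isometric encoder with $O(l)$ gates and depth $O(\log l)$ and a decoder with $O(l)$ operations, where $l$ is the block length. The error is $2^{-\Omega(l)}$ in diamond norm for every admissible sequence of channels. No condition on symmetrizability is needed.\\
In general these orders cannot be improved. The constants and the finite gate set depend on the channel set and the rate. Gates are noiseless and need not be geometrically local.
\end{abstract}

\section{Introduction}
A sender wants to pass a quantum system to a receiver without losing its entanglement with the outside world. The noise is chosen by an adversary, who knows the code and picks one channel out of a given set for each transmission. In this paper the adversary may have to respect a budget. Sender and receiver are restricted too: they share no randomness, and they can afford only a bounded number of operations per channel use.

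For an adversary without a budget, Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn-1} expressed the random code capacity as a regularized coherent information. They showed that deterministic codes attain it provided the deterministic capacity for classical messages is positive. The journal version \cite{abbn-2} covers infinite sets of channels and leaves open whether this proviso is needed. The dichotomy was extended to quantum jammers in \cite{bdnw}.

These are existence results and do not provide efficient codes. They remove the shared randomness by Ahlswede's method \cite{ahlswede}, in which a short prefix announces one of polynomially many codes. This does not yield exponentially small error. It also fails under a budget, since the adversary can spend freely on a short prefix. For classical channels with a budget, the deterministic capacity can even lie strictly between zero and the random code capacity \cite{cn}.

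We show that, with or without a budget, every rate below the regularized coherent information is achieved by isometric codes of linear circuit size with exponentially small error. The budget is assumed to exceed the least cost, and the cost function to be bounded.

Ordinary concatenation does not suffice, because the adversary can concentrate his budget on some of the inner blocks. We therefore let the sender choose the positions of the blocks privately. The receiver finds each block by trying all of its boundedly many possible positions. The main work is to show that the unsuccessful trials hardly disturb the other blocks, whatever entangled state these carry.

The closest earlier construction is that of Guruswami and Smith \cite{gs}. It achieves the capacity of the classical additive adversarial channel in polynomial time, and the idea of a privately chosen arrangement of positions comes from there. Quantum codes against the corruption of some otherwise noiseless positions are studied in \cite{ls,bgg,berg,mtw}. Testing a list of candidates coherently against a keyless detection code is an idea of Bergamaschi \cite{berg}, and matrix concentration is applied to Haar random codes in \cite{mtw}. Concatenation is used for almost i.i.d.\ quantum channels in \cite{ybd}. We also use the expander layout of \cite{ael}, a fault path expansion as in \cite{agp}, the compound coding theorem of \cite{bbn} and the outer codes of \cite{wlzh}.

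Sections \ref{sec:notation} and \ref{sec:codes} contain the notation and the model. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:further} treats symmetrizability, additional coherent attacks and lower bounds.

\section{\label{sec:notation}Notation and conventions}
Hilbert spaces are complex and finite-dimensional, logarithms are binary, and $[a]=\{1,\ldots,a\}$. We write $\mathcal C(\hr,\kr)$ for the set of channels from $\hr$ to $\kr$, $\|\cdot\|_\lozenge$ for the diamond norm and $\|\cdot\|$ for the operator norm. If $\psi$ purifies the state $\rho$, the coherent information is $I_c(\rho,\cn)=S(\cn(\rho))-S((id\otimes\cn)(\psi))$. For a nonempty set $\fa\subset\mathcal C(\hr,\kr)$ put
\begin{equation}\label{eq:Q}
Q(\fa):=\lim_{l\to\infty}\frac1l\max_\rho\inf_{\cn\in\fa}I_c(\rho,\cn^{\otimes l}),
\end{equation}
where $\rho$ runs over the states on $\hr^{\otimes l}$. The set $\fa_\delta$ consists of all channels at diamond distance at most $\delta$ from $\fa$. The \emph{average} of a sequence $\cn_1,\ldots,\cn_l$ is the channel $\frac1l\sum_i\cn_i$.

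For $\cm\in\mathcal C(\fr,\fr)$ and a maximally entangled vector $\Phi\in\fr\otimes\fr$, the entanglement fidelity is $F_e(\cm)=\langle\Phi,(id\otimes\cm)(|\Phi\rangle\langle\Phi|)\Phi\rangle$. We call $1-F_e$ the \emph{infidelity}.

For an operator $A$ with domain $\fr$ we set $\|A\|_\av^2:=\tr(A^*A)/\dim\fr$. For a vector $\xi$, the symbol $A\otimes\xi$ denotes the map $\psi\mapsto A\psi\otimes\xi$. Identity factors are often suppressed. If $A$ is a Stinespring isometry of $\cm\in\mathcal C(\fr,\fr)$, then
\begin{align}
1-F_e(\cm)&=\min_\xi\|A-\idn\otimes\xi\|_\av^2,\label{eq:av}\\
\|\cm-id\|_\lozenge&\le4\min_\xi\|A-\idn\otimes\xi\|.\label{eq:op}
\end{align}
Equation (\ref{eq:av}) follows by orthogonal projection. The coordinates of its minimizer are the normalized traces of the Kraus operators, so that $\|\xi\|^2=F_e(\cm)\le1$. For (\ref{eq:op}), note that normalizing $\xi$ at most doubles the distance, and that isometries at distance $\eps$ induce channels at distance at most $2\eps$.

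\section{\label{sec:codes}Codes for entanglement transmission}
An arbitrarily varying quantum channel (AVQC) is given by a finite or infinite set $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$. The adversary selects $s^l\in\bS^l$, and the channel $\cn_{s^l}=\cn_{s_1}\otimes\cdots\otimes\cn_{s_l}$ is applied.

A \emph{state constraint} consists of a bounded function $g:\bS\to[0,\infty)$ and a number $\Lambda>\inf g$. A sequence $s^l$ is \emph{admissible} if $\sum_ig(s_i)\le l\Lambda$. We put
\[
\conv_\Lambda(\fri):=\Big\{\sum_sq(s)\cn_s:\ \sum_sq(s)g(s)\le\Lambda\Big\},
\]
where $q$ runs over the finitely supported distributions on $\bS$. The choice $g=0$ gives the model of \cite{abbn-1}, and then $\conv_\Lambda(\fri)=\conv(\fri)$.

A deterministic code is a pair $\cP^l\in\mathcal C(\fr_l,\hr^{\otimes l})$, $\crr^l\in\mathcal C(\kr^{\otimes l},\fr_l)$. Its rate is $\frac1l\log\dim\fr_l$. A random code is a probability measure $\mu_l$ on such pairs. The larger decoder output space allowed in \cite{abbn-1} makes no difference, since it can be mapped to $\fr_l$ without lowering $F_e$.

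\begin{definition}
The capacity $\A_{\rm r}(\fri,\Lambda)$ is the supremum of $\liminf_l\frac1l\log\dim\fr_l$ over all sequences of random codes with
\[
\lim_{l\to\infty}\ \inf_{s^l\text{ admissible}}\int F_e(\crr^l\circ\cn_{s^l}\circ\cP^l)\,d\mu_l=1 .
\]
The capacity $\A_{\rm d}(\fri,\Lambda)$ is the same supremum over deterministic codes.
\end{definition}

In the next definition, gates are noiseless operations on finitely many finite-dimensional systems. They may be applied to any systems, however far apart.

\begin{definition}\label{def:linear}
A sequence $(\cP^l,\crr^l)_{l\ge l_0}$ of deterministic codes, with $\fr_l$ a register of qubits, has \emph{linear size} if the following hold.
\begin{enumerate}
\item $\cP^l$ is an isometry, computed by $O(l)$ isometric gates in depth $O(\log l)$.
\item $\crr^l$ is computed by $O(l)$ gates, measurements and classical steps.
\item All gates come from a finite set independent of $l$, and an algorithm prints both procedures in time polynomial in $l$.
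\end{enumerate}
\end{definition}

\section{\label{sec:main}Main results}
The following theorem strengthens the quantum Ahlswede dichotomy of \cite{abbn-1,abbn-2}.

\begin{theorem}\label{thm:avqc}
Let $\fri\subset\mathcal C(\hr,\kr)$ be any AVQC, let $g$ be a bounded cost function and let $\Lambda>\inf g$.
\begin{enumerate}
\item For every $0<R<Q(\conv_\Lambda(\fri))$ there are $c>0$ and a sequence of codes of linear size and rate at least $R$ such that
\[
\|\crr^l\circ\cn_{s^l}\circ\cP^l-id\|_\lozenge\le2^{-cl}
\]
for all large $l$ and all admissible $s^l$.
\item Unrestricted random codes do no better:
\[
\A_{\rm d}(\fri,\Lambda)=\A_{\rm r}(\fri,\Lambda)=Q(\conv_\Lambda(\fri)).
\]
\end{enumerate}
\end{theorem}

\emph{Remark.} The encoder is an isometry and the error is measured in diamond norm. The bound therefore holds even if the adversary knows the exact vector that enters the channel.

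The first claim is a special case of a statement about individual sequences of channels. It needs neither a state set nor convexity.

\begin{theorem}\label{thm:general}
Let $\fa\subset\mathcal C(\hr,\kr)$ be nonempty and let $0<R<Q(\fa)$. There are $\delta,c>0$ and a sequence of codes of linear size and rate at least $R$ such that
\[
\|\crr^l\circ(\cn_1\otimes\cdots\otimes\cn_l)\circ\cP^l-id\|_\lozenge\le2^{-cl}
\]
for all large $l$ and all $\cn_1,\ldots,\cn_l\in\mathcal C(\hr,\kr)$ whose average lies in $\fa_\delta$.
\end{theorem}

\emph{Remark.} The finite gate set is obtained once, by an existence argument, and is built into the algorithm of Definition \ref{def:linear}. It depends on $\fa$ and $R$, as do all constants. These are very large, and we claim no useful dependence on the gap $Q(\fa)-R$.

\section{\label{sec:proof}Proof of the main results}
We first prepare a short list of inner codes of constant length. Second, we arrange the inner blocks with the help of private keys and describe a decoder that does not know these keys. Third, we bound its error, locally and then globally. Finally we remove the private randomness and prove the converse.

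\subsection{Tools}
Besides the inequalities of Hoeffding, Azuma and McDiarmid (see \cite{mcd}), we use the following results.

(T1) \cite[Theorem 1 and Section 8]{bbn}. The limit (\ref{eq:Q}) exists. If $0<R_0<Q(\fa)$ and $\eps>0$, then for all large $l$ there is a code of dimension at least $2^{\lceil lR_0\rceil}$ with infidelity at most $\eps$ on $\cn^{\otimes l}$ for all $\cn\in\fa$. Moreover, $Q$ is continuous in the Hausdorff distance induced by $\|\cdot\|_\lozenge$.

(T2) \cite[Theorem 5]{abbn-2}. Every AVQC $\fri$ without state constraint has random code capacity $Q(\conv(\fri))$.

(T3) \cite[Theorem 2]{wlzh}. For every rate in $(0,1)$ there is an explicit family of qubit codes correcting a constant fraction of errors. Encoding takes linearly many gates and logarithmic depth. Recovery takes linearly many quantum and classical operations. The family is built recursively, and its lengths grow geometrically.

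(T4) \cite[Theorem 8.2]{hlw}, due to Margulis and to Gabber and Galil. For every square $m$ there are eight explicit permutations of $\zz_{\sqrt m}^2$ whose averaging operator has norm at most $5\sqrt2/8<0.9$ on functions of mean zero.

(T5) \cite[Theorem 1.5]{tropp}. Let $B_i$ be $d_1\times d_2$ matrices with $\|\sum B_iB_i^*\|\le\varsigma^2$ and $\|\sum B_i^*B_i\|\le\varsigma^2$. For independent standard normal $\gamma_i$,
\[
\mathbb P\Big(\Big\|\sum_i\gamma_iB_i\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/2\varsigma^2}.
\]

(T6) \cite[Theorem II.13]{ds}. A $d_1\times d_2$ matrix, $d_1\ge d_2$, with independent standard normal entries has least singular value below $\sqrt{d_1}-\sqrt{d_2}-t$ with probability at most $e^{-t^2/2}$.

From now on $\fa$ and $R$ are as in Theorem \ref{thm:general}. Fix $R_0<Q(\fa)$ and $r\in(0,1)$ with $r^5R_0>R$.

\begin{lemma}[Outer codes]\label{lem:outer}
There is $\beta\in(0,1)$ such that for all large $m$ and all $q\ge1$ there is a code with $m$ symbols of $q$ qubits each and at least $rmq$ logical qubits, with the following property. If $e$ is its encoding isometry and $d$ a Stinespring isometry of its decoder, then
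\begin{equation}\label{eq:outer}
dAe=\idn\otimes\xi_A\quad\text{for some vector }\xi_A
\end{equation}
whenever $A$ acts on at most $\beta m$ symbols. For fixed $q$ these codes have the complexity stated in (T3).
\end{lemma}
\begin{IEEEproof}
Take the family (T3) of rate $\sqrt r$, and in it the largest length $m'\le(1-\sqrt r)m$. Then $m'=\Omega(m)$. Put $\lfloor m/m'\rfloor$ copies side by side and fill the remaining qubits with a fixed state. This code has rate at least $r$ and corrects $\Omega(m)$ errors. Use $q$ copies of it in parallel. Equation (\ref{eq:outer}) holds for Pauli operators $A$, because these are corrected exactly, and it extends by linearity.
\end{IEEEproof}

For a block length $n$ we use the three dimensions
\[
k_0=2^{\lfloor r^2R_0n\rfloor},\quad k_1=2^{\lfloor r^3R_0n\rfloor},\quad k_2=2^{\lfloor r^4R_0n\rfloor}.
\]
The ratios $k_1/k_0$ and $k_2/k_1$ are exponentially small in $n$, and $k_0\le(\dim\hr)^n$. The remaining parameters will be chosen in the order $\delta_0,b,\eta,n$. None of them depends on $l$.

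\subsection{Inner codes}
\begin{lemma}\label{lem:random}
There are $\delta_0,c_0>0$ such that for all large $n$ there is a finitely supported random code of dimension $k_0$ whose mean infidelity is at most $2^{-2c_0n}$ on every product of $n$ channels with average in $\fa_{\delta_0}$.
\end{lemma}
\begin{IEEEproof}
By (T1) there is a base code of some length $n_0$ and dimension at least $2^q$, $q=\lceil n_0R_0\rceil$, with infidelity at most $\beta/8$ on $\cn^{\otimes n_0}$ for all $\cn\in\fa$. Put $\delta_0=\beta/(8n_0)$. For $\cn\in\fa_{\delta_0}$ the infidelity is then at most $\beta/4$.

Use a shared uniform permutation $\omega$ of $[n]$ to form $u=\lfloor n/n_0\rfloor$ disjoint ordered groups of $n_0$ positions. On each group use the base code, conjugated by an independent shared uniform Weyl (generalized Pauli) operator. Let $f_i(\omega)$ be the infidelity of the base code on group $i$. Given $\omega$, the group acts as the identity with probability $1-f_i(\omega)$ and as some other channel otherwise, independently of the other groups. This remains true when we restrict the input to a subspace of $q$ qubits and map the output back to that subspace. Apply the outer code with $u$ symbols. It has at least $ruq\ge\log k_0$ logical qubits for large $n$, and we use $\log k_0$ of them.

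If the positions of a group were drawn with replacement, the mean of $f_i$ would be the infidelity on the $n_0$-th tensor power of the average channel. Drawing without replacement changes the mean by at most $n_0^2/n$. Hence $f=\sum_if_i$ has mean at most $3\beta u/8$ for large $n$. A transposition changes $f$ by at most $2$. Exposing $\omega$ one value at a time, Azuma's inequality gives
\[
\mathbb P(f>\beta u/2)\le\exp\big(-(\beta u/8)^2/(8n)\big).
\]
If $f(\omega)\le\beta u/2$, then by Hoeffding's inequality more than $\beta u$ groups fail with probability at most $e^{-\beta^2u/2}$. In all other cases the outer code recovers the input exactly.
\end{IEEEproof}

Every channel in $\mathcal C(\hr,\kr)$ has a Stinespring isometry $\hr\to\kr\otimes\mathcal E$ with $\dim\mathcal E=\dim\hr\dim\kr$. Fix a $2^{-n}$-net, in operator norm, of the set of these isometries, with $2^{O(n)}$ elements. To \emph{round} a channel means to fix such an isometry for it and to replace it by a nearest element of the net. This moves the channel by at most $2^{1-n}$ in diamond norm.

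The next lemma combines Ahlswede's random code reduction \cite{ahlswede} with a passage to isometric encoders in the spirit of \cite{bkn}.

\begin{lemma}\label{lem:list}
Let $n$ be large and $M=2^{\lceil3\log n\rceil}$. There are isometries $p_\lambda:\cc^{k_0}\to\hr^{\otimes n}$ and decoders $\crr_\lambda$, $\lambda\in[M]$, with the following property. On each product of $n$ channels from the net with average in $\fa_{\delta_0}$, all but at most $\beta M/16$ of these codes have infidelity at most $2^{-c_0n}$.
\end{lemma}
\begin{IEEEproof}
Let $\mathfrak G$ be the set of these products, so $|\mathfrak G|\le2^{O(n^2)}$. Put $\eps=2^{-2c_0n}$ and let $\cm\in\conv(\mathfrak G)$. By Lemma \ref{lem:random}, some code $(\cP,\crr)$ has infidelity at most $\eps$ on $\cm$. Hence some pure component $\varphi$ of $(id\otimes\cP)(|\Phi\rangle\langle\Phi|)$ is mapped by $id\otimes(\crr\circ\cm)$ to a state with (squared) fidelity $F\ge1-\eps$ to $\Phi$.

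The first marginal of $\varphi$ then has fidelity at least $1-\eps$ to the maximally mixed state. By Uhlmann's theorem there is an isometry $p$ such that $(\idn\otimes p)\Phi$ has fidelity at least $1-\eps$ to $\varphi$. Since $\sqrt{1-F}$ is a metric that contracts under channels, $(p,\crr)$ has infidelity at most $4\eps$ on $\cm$.

The minimax theorem now gives a distribution on isometric codes with mean infidelity at most $4\eps$ on every element of $\mathfrak G$. On a given element, a sample has infidelity above $\sqrt\eps$ with probability at most $4\sqrt\eps\le\beta/32$. Take $M$ independent samples. By Hoeffding's inequality the claim fails with probability at most $|\mathfrak G|e^{-2M(\beta/32)^2}$, which is below $1$ for large $n$.
\end{IEEEproof}

\subsection{Layout of the blocks}
Let $m$ be a square and $\bJ=\zz_{\sqrt m}^2$. Let $b=8^t$, and let $\sigma_i$, $i\in\zz_b$, be all $t$-fold compositions of the permutations in (T4). The operator $(Tf)(j)=\frac1b\sum_if(\sigma_i(j))$ has norm at most $\nu=0.9^t$ on functions of mean zero.

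Let $n$ be a multiple of $b$. We divide $mn$ channel uses into $m$ \emph{cells} $v\in\bJ$. Each cell is divided into $b$ \emph{chunks} $(v,y)$, $y\in\zz_b$, of $n/b$ uses each. The sender privately draws independent uniform \emph{keys} $\kappa_v\in\zz_b$ and $\lambda_j\in[M]$ for $v,j\in\bJ$. \emph{Block} $j\in\bJ$ consists of the chunks
\[
(\sigma_i(j),\,i+\kappa_{\sigma_i(j)}),\qquad i=0,\ldots,b-1,
\]
in this order. The blocks partition the channel uses, since chunk $(v,y)$ occurs exactly for $i=y-\kappa_v$ and $j=\sigma_i^{-1}(v)$.

Fix a sequence of $mn$ channels and round each of them. Call block $j$ \emph{good} if $(p_{\lambda_j},\crr_{\lambda_j})$ has infidelity at most $2^{-c_0n}$ on the rounded channels of that block.

\begin{lemma}\label{lem:good}
One can fix $b$ so that the following holds for all large $n$ and $m$. If the average of the $mn$ channels lies in $\fa_{\delta_0/2}$, then with probability at least $1-e^{-c_1m}$ all but at most $\beta m/4$ blocks are good. Here $c_1=\beta^2/(32(b^2+1))$.
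\end{lemma}
\begin{IEEEproof}
Take a Euclidean norm $|\cdot|\ge\|\cdot\|_\lozenge$ on the real span of $\mathcal C(\hr,\kr)$, and let $D$ be the diameter of $\mathcal C(\hr,\kr)$ in this norm. Subtract the overall average from every channel. Let $f(v)$ and $\phi_j$ be the resulting averages over cell $v$ and block $j$.

We have $\mathbb E\phi_j=(Tf)(j)$. Chunks from different cells are chosen independently, so
\[
\mathbb E|\phi_j|^2\le|(Tf)(j)|^2+\frac{D^2}{b^2}\#\{(i,i'):\sigma_i(j)=\sigma_{i'}(j)\}.
\]
The last terms sum over $j$ to $D^2\tr(T^*T)\le D^2(1+m\nu^2)$. As $f$ has mean zero, we get $\frac1m\sum_j\mathbb E|\phi_j|^2\le3D^2\nu^2$ for $m\ge\nu^{-2}$.

Choose $t$ with $3D^2\nu^2(4/\delta_0)^2\le\beta/16$. The expected number of blocks with $|\phi_j|>\delta_0/4$ is then at most $\beta m/16$. For every other block the rounded average lies in $\fa_{\delta_0}$ if $n$ is large. Since $\lambda_j$ is independent of $\kappa$, Lemma \ref{lem:list} shows that such a block is good with conditional probability at least $1-\beta/16$.

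The number of blocks that are not good thus has mean at most $\beta m/8$. Changing one $\kappa_v$ changes it by at most $b$, and changing one $\lambda_j$ by at most $1$. McDiarmid's inequality finishes the proof.
\end{IEEEproof}

Let $N(j)$ be the set of blocks that share a cell with $j$. It contains $j$, has at most $b^2$ elements and does not depend on the keys. Call $j\ne j'$ \emph{adjacent} if $N(j)\cap N(j')\ne\emptyset$. Each block is adjacent to fewer than $a:=b^4$ others. The greedy algorithm therefore gives a colouring $\chi:\bJ\to[a]$ in which adjacent blocks have different colours. In particular, the members of $N(j)$ have pairwise different colours. We order the blocks by increasing colour, breaking ties in a fixed way.

\subsection{Encoder and decoder}
The \emph{true label} of block $j$ is
\[
\theta_j=\big((\kappa_{\sigma_i(j)})_{i\in\zz_b},\lambda_j\big)\in\Theta:=\zz_b^b\times[M].
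\]
A label $\theta=(x,\lambda)\in\Theta$ is \emph{possible} for $j$ if $x_i=x_{i'}$ whenever $\sigma_i(j)=\sigma_{i'}(j)$. It then points to the $b$ distinct chunks $(\sigma_i(j),i+x_i)$.

In Lemma \ref{lem:local} we will choose isometries
\[
V_{h,\theta}:\cc^{k_1}\to\cc^{k_0},\qquad W_h:\cc^{k_2}\to\cc^{k_1}
\]
for $h\in[a]$ and $\theta\in\Theta$. The $V$'s allow the receiver to recognize the true label. The $W$'s make this work for every input state.

\emph{Encoder.} Apply the outer code with $m$ symbols of dimension $k_2$. Then map symbol $j$ into block $j$ by
\begin{equation}\label{eq:enc}
p_{\lambda_j}V_{\chi(j),\theta_j}W_{\chi(j)}.
\end{equation}

\emph{Decoder.} Realize $\crr_\lambda$ by adding an ancilla in a fixed pure state, applying a unitary $u_\lambda$ onto a space $\cc^{k_0}\otimes\mathcal G$, and discarding $\mathcal G$. For each block $j$ the receiver prepares a register $O_j=\cc^{k_1}$ in a state $|0\rangle$, and one ancilla for each possible label.

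Let $\theta=(x,\lambda)$ be possible for $j$, and put $V=V_{\chi(j),\theta}$. Let $S_V$ be the unitary on $\cc^{k_0}\otimes O_j$ which maps $V\varphi\otimes\psi$ to $V\psi\otimes\varphi$ and is the identity on $(\mathrm{ran}\,V)^\perp\otimes O_j$. The \emph{test} of $\theta$ and its acceptance projection are
\[
G_{j,\theta}=u_\lambda^*S_Vu_\lambda,\qquad\Pi_{j,\theta}=u_\lambda^*VV^*u_\lambda .
\]
Here $u_\lambda$ acts on the outputs of the chunks to which $\theta$ points and on the ancilla of $(j,\theta)$. By construction,
\begin{equation}\label{eq:gentle}
G_{j,\theta}-\idn=(G_{j,\theta}-\idn)\Pi_{j,\theta}.
\end{equation}

Let $G_j$ be the product of the tests of all possible labels, taken in a fixed order of $\Theta$. The receiver applies the unitaries $G_j$ in the order of the blocks. He then applies to each $O_j$ a unitary $w_{\chi(j)}:\cc^{k_1}\to\cc^{k_2}\otimes\cc^{k_1/k_2}$, chosen so that $w_hW_h\psi=\psi\otimes|0\rangle$. Finally he runs the outer decoder on the factors $\cc^{k_2}$. None of these steps uses the keys.

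\subsection{Local error estimates}
Fix the keys and the channels, and replace each channel by its Stinespring isometry. The \emph{systems of block $j$} are the outputs and environments of its $n$ channel uses, its ancillas and $O_j$. Let $I_j$ be the isometry from $\cc^{k_1}$ to these systems which applies $p_{\lambda_j}V_{\chi(j),\theta_j}$, then the channels, and adds the ancillas and $O_j$. Put
\[
H_j:=G_{j,\theta_j},\qquad\Delta_j:=G_j-H_j .
\]
The true test $H_j$ acts only on the systems of block $j$. The operator $\Delta_j$ acts only on the systems of the blocks in $N(j)$, and $\|\Delta_j\|\le2$. The effect of the wrong tests of block $j$, when only true tests have been applied before, is described by
\[
Z_j:=\Delta_j\Bigg(\prod_{\substack{j'\in N(j)\\ \chi(j')<\chi(j)}}H_{j'}\Bigg)\bigotimes_{j'\in N(j)}I_{j'} .
\]

We will first bound $Z_j$ on maximally mixed inputs. The symbols of the outer code need not be maximally mixed, and they are entangled. The following lemma closes this gap.

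\begin{lemma}\label{lem:worst}
Let $k_1\ge64$ and $k_2\le k_1/16$. Let $\mathfrak X$ be a finite nonempty set of operators $0\le X\le\idn$ on $(\cc^{k_1})^{\otimes a}$, and put $L=8\ln(8|\mathfrak X|k_1^a)$. There are isometries $W_1,\ldots,W_a:\cc^{k_2}\to\cc^{k_1}$ such that $W=W_1\otimes\cdots\otimes W_a$ satisfies
\[
\|W^*XW\|\le L^a\Big(\frac{\tr X}{k_1^a}+a\frac{k_2}{k_1}\Big)\qquad(X\in\mathfrak X).
\]
\end{lemma}
\begin{IEEEproof}
Consider first at most $|\mathfrak X|$ operators $0\le Y\le\idn$ on $\cc^{k_1}\otimes\cc^{k'}$ with $k'\le k_1^{a-1}$. Let $\Gamma$ be a $k_1\times k_2$ matrix with independent standard normal entries. Then $Y^{1/2}(\Gamma\otimes\idn)=\sum_{x,y}\Gamma_{xy}B_{xy}$ with $B_{xy}=Y^{1/2}(|x\rangle\langle y|\otimes\idn)$, and
\[
\sum B_{xy}B_{xy}^*=k_2Y,\qquad\sum B_{xy}^*B_{xy}=\idn\otimes\tr_1Y .
\]
By (T5), with probability at least $3/4$ all these $Y$ satisfy
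\[
\|Y^{1/2}(\Gamma\otimes\idn)\|^2\le\tfrac L4\big(k_2+\|\tr_1Y\|\big).
\]
By (T6), the least singular value of $\Gamma$ is at least $\sqrt{k_1}/2$ with probability at least $1-e^{-k_1/32}>1/2$. Fix $\Gamma$ with both properties. The isometry $W'=\Gamma(\Gamma^*\Gamma)^{-1/2}$ satisfies
\begin{equation}\label{eq:step}
\|(W'\otimes\idn)^*Y(W'\otimes\idn)\|\le L\,\frac{\|\tr_1Y\|+k_2}{k_1}.
\end{equation}

Now choose $W_1,\ldots,W_a$ in turn. For $X\in\mathfrak X$, let $X_h$ arise from $X$ by compressing the first $h$ factors with $W_1,\ldots,W_h$ and taking the normalized partial trace over the others. Let $Y_h$ be the same operator with factor $h$ left uncompressed. It depends only on $W_1,\ldots,W_{h-1}$, and its normalized partial trace over factor $h$ is $X_{h-1}$. Choosing $W_h$ by (\ref{eq:step}) for the operators $Y_h$ gives $\|X_h\|\le L(\|X_{h-1}\|+k_2/k_1)$. Since $X_0=\tr X/k_1^a$ and $X_a=W^*XW$, the claim follows.
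\end{IEEEproof}

\begin{lemma}\label{lem:local}
Let $\eta>0$. For all large $n$ divisible by $b$ there are isometries $V_{h,\theta}$ and $W_h$ such that the following hold for all $m$, all keys, all sequences of channels and all blocks $j$.
\begin{enumerate}
\item $\big\|Z_j\bigotimes_{j'\in N(j)}W_{\chi(j')}\big\|\le\eta$.
\item If $j$ is good, there is a vector $\xi_j$ with $\|\xi_j\|\le1$ and
\[
\|H_jI_jW_{\chi(j)}-W_{\chi(j)}\otimes\xi_j\|\le\eta .
\]
In the second term $W_{\chi(j)}$ maps into $O_j$, and $\xi_j$ belongs to the other systems of block $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: finitely many cases.} Rounding the channels changes $Z_j$ and $H_jI_j$ by at most $2b^2n2^{-n}$ in norm. It thus suffices to prove the claims with $\eta/2$ for rounded channels.

As functions of the $V$'s, and up to the naming of tensor factors, both operators are determined by the following \emph{configuration}:
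\begin{itemize}
\item the colour of $j$, and the colours and true labels of all blocks in $N(j)$;
\item the pattern of coincidences among the cells $\sigma_i(j')$, $i\in\zz_b$, $j'\in N(j)$;
\item the net elements at the at most $b^2n$ positions of these blocks.
\end{itemize}
The configuration also determines whether $j$ is good. Over all $m$ together there are only $2^{O(n^2)}$ configurations.

\emph{Step 2: a tail bound.} Draw the $V_{h,\theta}$ independently from the unitarily invariant distribution. Let $V$ be one of them, and let $Y\ge0$ be an operator on $\cc^{k_0}$ that is independent of $V$. We claim that
\begin{equation}\label{eq:tail}
\tr(V^*YV)\le2n^3\frac{k_1}{k_0}\tr Y
\end{equation}
with probability at least $1-2^{-n^3}$. Indeed, a uniform unit vector $\varphi$ and a fixed unit vector $\psi$ satisfy
\[
\mathbb E|\langle\varphi,\psi\rangle|^{2z}=\binom{k_0+z-1}{z}^{-1}\le(z/k_0)^z
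\]
for integers $z\ge1$. Given $Y\ne0$, the ratio $\tr(V^*YV)/(k_1\tr Y)$ is a convex combination of variables of the form $|\langle\varphi,\psi\rangle|^2$. Its $z$-th moment therefore obeys the same bound. Markov's inequality with $z=n^3$ proves the claim.

\emph{Step 3: wrong tests.} Telescoping the product $G_j$ and using (\ref{eq:gentle}), we obtain
\[
Z_j=\sum_{\theta\ne\theta_j}U_\theta\,(G_{j,\theta}-\idn)\,\Pi_{j,\theta}J_\theta .
\]
The sum runs over the possible labels, and $U_\theta$ is the product of the tests of block $j$ that come after $\theta$. The isometry $J_\theta$ is $\bigotimes_{j'\in N(j)}I_{j'}$ followed by those true tests $H_{j'}$, $j'\in N(j)$, which precede $G_{j,\theta}$.

This isometry involves only the $V_{\chi(j'),\theta_{j'}}$ with $j'\in N(j)$. None of them is $V=V_{\chi(j),\theta}$, because the colour differs for $j'\ne j$ and the label differs for $j'=j$. Write $\theta=(x,\lambda)$, apply $u_\lambda J_\theta$ to the maximally mixed state, and let $Y$ be the marginal on $\cc^{k_0}$. Then $Y$ is a state independent of $V$, and $\|\Pi_{j,\theta}J_\theta\|_\av^2=\tr(V^*YV)$. If (\ref{eq:tail}) holds for every $\theta$, we get
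\begin{equation}\label{eq:wrong}
\|Z_j\|_\av\le2b^bM\,(2n^3k_1/k_0)^{1/2}.
\end{equation}

\emph{Step 4: the true test.} Let $j$ be good, $\lambda=\lambda_j$ and $V=V_{\chi(j),\theta_j}$. Let $A$ be the isometry on $\cc^{k_0}$ which applies $p_\lambda$ and the channels, adds the ancilla and applies $u_\lambda$. By (\ref{eq:av}) we have $A=\idn\otimes\xi+B$ with $\|\xi\|\le1$ and $\|B\|_\av^2\le2^{-c_0n}$. The operator $B$ does not depend on $V$.

Omitting the unused ancillas,
\[
H_jI_j\psi=u_\lambda^*(V|0\rangle\otimes\xi)\otimes\psi+u_\lambda^*S_V(BV\psi\otimes|0\rangle),
\]
where the last tensor factor is $O_j$. The first term defines $\xi_j$. Put $Z_j'=H_jI_j-\idn\otimes\xi_j$. If (\ref{eq:tail}) holds for $Y=B^*B$, then
\begin{equation}\label{eq:true}
\|Z'_j\|_\av^2=\|BV\|_\av^2\le2n^3\,2^{-c_0n}.
\end{equation}

\emph{Step 5: choice of the isometries.} Altogether we need $2^{O(n^2)}$ instances of (\ref{eq:tail}). By the union bound, for large $n$ we can fix the $V$'s so that all of them hold. By (\ref{eq:wrong}) and (\ref{eq:true}), each operator $Z=Z_j$ or $Z=Z_j'$ then satisfies $\|Z\|\le2$ and $\|Z\|_\av^2\le2^{-c_2n}$, with a constant $c_2>0$.

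Regard $Z^*Z/4$ as an operator on $(\cc^{k_1})^{\otimes a}$ by placing the input of block $j'$ in factor $\chi(j')$ and the identity in the unused factors. This is possible because the colours in $N(j)$ are distinct. Apply Lemma \ref{lem:worst} to the set of all these operators. We have $L=O(n^2)$, so the squares of the norms in both claims are at most
\[
4L^a\big(2^{-c_2n}+ak_2/k_1\big).
\]
Since $a$ does not depend on $n$, this tends to zero.
\end{IEEEproof}

\subsection{The global error}
Put $\alpha=\beta/(4b^2)$ and $\eta=2^{-4a^a/\alpha}$. Take the isometries from Lemma \ref{lem:local} for this $\eta$.

\begin{lemma}\label{lem:global}
Fix keys and channels for which all but at most $\beta m/4$ blocks are good. Then the composition of encoder, channels and decoder is within $2^{3-m}$ of the identity in diamond norm.
\end{lemma}
\begin{IEEEproof}
Let $I=\bigotimes_jI_jW_{\chi(j)}$, let $G$ be the ordered product of the $G_j=H_j+\Delta_j$, and let $\tau=\lfloor\alpha m\rfloor$. For $F\subset\bJ$, let $U_F$ be the ordered product with $\Delta_j$ for $j\in F$ and $H_j$ otherwise. Let $U_F'$ be the same product with $G_j$ in place of $H_j$ for all $j$ after the last element of $F$. Grouping the sets with more than $\tau$ elements according to their first $\tau+1$ elements gives
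\begin{equation}\label{eq:expand}
GI=\sum_{|F|\le\tau}U_FI+\sum_{|F|=\tau+1}U'_FI .
\end{equation}

\emph{The second sum.} Call $j\in F$ \emph{leading} if no adjacent element of $F$ has a smaller colour. From any element of $F$ we reach a leading one in fewer than $a$ steps, by moving to adjacent elements of smaller colour. At most $a^a$ blocks lie within that distance of a given block. Hence $F$ has at least $\alpha m/a^a$ leading elements. No two of them are adjacent, so their sets $N(j)$ are disjoint.

Let $j$ be leading. A block of $N(j)$ that precedes $j$ is adjacent to $j$ and has a smaller colour, so it is not in $F$. Thus the factors of $U_F'$ applied before $\Delta_j$ are of three kinds:
\begin{itemize}
\item all $H_{j'}$ with $j'\in N(j)$ and $\chi(j')<\chi(j)$;
\item operators $H_{j'}$ with $j'\notin N(j)$;
\item operators $\Delta_{j'}$ with $N(j')\cap N(j)=\emptyset$.
\end{itemize}
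The last two kinds do not touch the systems of $N(j)$. We may therefore apply the factors of the first kind, followed by $\Delta_j$, before all others. This can be done for all leading $j$ at once, since they concern disjoint systems.

It follows that $U'_FI$ is a tensor product of isometries and of the operators in Lemma \ref{lem:local}.1 for the leading $j$, followed by an operator of norm at most $2^m$. Hence
\[
\|U_F'I\|\le2^m\eta^{\alpha m/a^a}=2^{-3m}.
\]
The second sum in (\ref{eq:expand}) has at most $2^m$ terms, so its norm is at most $2^{-2m}$.

\emph{The first sum.} For $|F|\le\tau$, let $D_F$ consist of $\bigcup_{j\in F}N(j)$ and of the blocks that are not good. Then $|D_F|\le\beta m/2$, and
\[
U_FI=A_F\otimes\bigotimes_{j\notin D_F}H_jI_jW_{\chi(j)} .
\]
Here $A_F$ maps the symbols in $D_F$ to the systems of these blocks, and $\|A_F\|\le2^m$.

By Lemma \ref{lem:local}.2, each of the other factors equals $W_{\chi(j)}\otimes\xi_j+E_j$ with $\|E_j\|\le\eta$. Expand the tensor product. A term with more than $\beta m/2$ factors $E_j$ has norm at most $2^m\eta^{\beta m/2}\le2^{-3m}$. Over all $F$ there are at most $4^m$ such terms, so their sum has norm at most $2^{-m}$.

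\emph{Conclusion.} Let $Y_0$ be the sum of the remaining terms. We have shown that $\|GI-Y_0\|\le2^{1-m}$. Each term of $Y_0$ has the factor $W_{\chi(j)}\otimes\xi_j$ at all but at most $\beta m$ blocks. Put $w=\bigotimes_jw_{\chi(j)}$, and expand in a basis of all systems other than the $m$ decoded symbols. This writes $wY_0$ as a sum of operators $A\otimes\zeta$, where $A$ acts on at most $\beta m$ symbols and $\zeta$ is a vector.

By (\ref{eq:outer}), $dwY_0e=\idn\otimes\xi$ for some vector $\xi$. The operator $dwGIe$ is a Stinespring isometry of the whole transmission, and it is within $2^{1-m}$ of $\idn\otimes\xi$. Now apply (\ref{eq:op}).
\end{IEEEproof}

\subsection{Derandomization}
\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
The numbers $b$ and $M$ are powers of two, so the keys consist of $mn'$ uniform bits, where $n'=\log(bM)=O(\log n)$. Fix a multiple $n$ of $b$ so large that the preceding lemmas apply and
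\[
\frac{2n'}{n}<\frac{\delta_0}{4},\qquad\frac{r\log k_2}{n+n'}>R .
\]
The second inequality can be met because $r^5R_0>R$. Given $l$, let $m$ be the largest square with $m(n+n')\le l$. Then $l-m(n+n')=O(\sqrt l)$, and the rate is at least $R$ for large $l$.

Let $v_{\kappa,\lambda}$ be the encoding isometry into the first $mn$ channel uses for given keys. Since $Q(\fa)>0$ we have $\dim\hr\ge2$, so each key bit can be written into one further channel use. Let $\cP^l$ be the isometry
\[
\psi\mapsto2^{-mn'/2}\sum_{\kappa,\lambda}v_{\kappa,\lambda}\psi\otimes|\kappa,\lambda\rangle\otimes|0\cdots0\rangle .
\]
The decoder $\crr^l$ discards the last $l-mn$ outputs and then proceeds as above. The key states are orthogonal and the channels preserve the trace. The resulting channel on $\fr_l$ is therefore exactly the uniform mixture of the channels for fixed keys.

Put $\delta=\delta_0/4$. The average of the first $mn$ channels differs from that of all $l$ channels by at most $2(l-mn)/l$, which is below $\delta_0/4$ for large $l$. If the latter average lies in $\fa_\delta$, Lemmas \ref{lem:good} and \ref{lem:global} bound the error in diamond norm by
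\[
2^{3-m}+2e^{-c_1m}.
\]
As $m=\Omega(l)$, this is at most $2^{-cl}$ for some $c>0$ and all large $l$.

It remains to count operations. After the outer code, the encoder prepares each key qubit in the uniform superposition. For each $j$ it applies one gate, controlled by the keys in $\theta_j$, which performs (\ref{eq:enc}) and writes the result into the chunks $(\sigma_i(j),i)$. For each cell $v$ it then applies one gate, controlled by $\kappa_v$, which shifts the chunks cyclically. Blocks of equal colour share no cell, so all this takes $O(m)$ gates and depth at most $a+2$. Before the outer decoder, the receiver applies one gate $G_j$ and one gate $w_{\chi(j)}$ per block.

Each gate of block $j$ acts on boundedly many systems. It is determined by $\chi(j)$ and by the coincidences among the cells $\sigma_i(j)$. Hence only finitely many different gates occur. The wiring is computed from the $\sigma_i$ and the greedy colouring in polynomial time. Together with Lemma \ref{lem:outer}, this shows that the codes have linear size.
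\end{IEEEproof}

\emph{Remark.} The complexity bounds of (T3) enter only in the last step. The part of the code outside the outer code always has $O(l)$ gates and constant depth, and the error estimate holds for any outer code satisfying (\ref{eq:outer}).

\subsection{The capacity under a state constraint}
\begin{IEEEproof}[Proof of Theorem \ref{thm:avqc}]
The average of an admissible sequence lies in $\conv_\Lambda(\fri)$. The first claim thus follows from Theorem \ref{thm:general}. It implies $Q(\conv_\Lambda(\fri))\le\A_{\rm d}(\fri,\Lambda)\le\A_{\rm r}(\fri,\Lambda)$.

For the converse choose $s_0$ with $g(s_0)<\Lambda$, let $0<\gamma<\Lambda-g(s_0)$, and consider the convex set $\mathfrak B_\gamma=\conv_{\Lambda-\gamma}(\fri)$. A product of $l$ channels from $\mathfrak B_\gamma$ is the mean of $\cn_{s^l}$ over independent states $s_i$ with $\mathbb Eg(s_i)\le\Lambda-\gamma$. By Chebyshev's inequality, such a sequence is inadmissible with probability at most $(\sup g)^2/(\gamma^2l)$.

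Random codes that are reliable under the constraint are therefore reliable for the unconstrained AVQC $\mathfrak B_\gamma$. By (T2), $\A_{\rm r}(\fri,\Lambda)\le Q(\mathfrak B_\gamma)$. Mixing any channel of $\conv_\Lambda(\fri)$ with $\cn_{s_0}$, with weight $\gamma/(\Lambda-g(s_0))$ on the latter, gives a channel in $\mathfrak B_\gamma$. So $\mathfrak B_\gamma$ converges to $\conv_\Lambda(\fri)$ in Hausdorff distance as $\gamma\to0$, and the continuity in (T1) completes the proof.
\end{IEEEproof}

\section{\label{sec:further}Symmetrizability, coherent attacks and lower bounds}
It is shown in \cite{abbn-1} that a finite symmetrizable AVQC has zero deterministic capacity for entanglement transmission. By Theorem \ref{thm:avqc} its random code capacity vanishes as well. This is why no condition on symmetrizability appears in Section \ref{sec:main}.

Because their error is exponentially small, the codes also withstand a limited attack that is not of product form.

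\begin{corollary}
For the codes of Theorem \ref{thm:general} there is $\beta'>0$ such that the following holds for large $l$. Let $\cn_1,\ldots,\cn_l$ have average in $\fa_{\delta/2}$. Let $\cm$ be a channel on $\kr^{\otimes l}$ whose Kraus operators are linear combinations of operators acting on at most $\beta'l$ factors. Then
\[
F_e\big(\crr^l\circ\cm\circ(\cn_1\otimes\cdots\otimes\cn_l)\circ\cP^l\big)\ge1-2^{-cl/2}.
\]
\end{corollary}
\begin{IEEEproof}
Choose $\beta'\le\delta/4$ so small that there are at most $2^{cl/2}$ tensor products $P$ of Weyl operators with weight at most $\beta'l$. The channels $\cn_i$ followed by such a $P$ form a product channel with average in $\fa_\delta$. By Theorem \ref{thm:general} and (\ref{eq:av}), the corresponding Stinespring isometry of the whole transmission is $A_P=\idn\otimes\xi_P+B_P$ with $\|B_P\|_\av^2\le2^{-cl}$.

The channel $\cm$ has a Stinespring isometry $\sum_PP\otimes\zeta_P$, and orthogonality of the $P$ gives $\sum_P\|\zeta_P\|^2=1$. By (\ref{eq:av}) and the Cauchy--Schwarz inequality, the infidelity is at most $\|\sum_PB_P\otimes\zeta_P\|_\av^2\le2^{cl/2}2^{-cl}$.
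\end{IEEEproof}

Finally, the orders in Theorem \ref{thm:avqc} cannot be improved in general. This is seen already for a single qubit erasure channel with erasure probability $p\in(0,\frac12)$, which has positive capacity.

\begin{proposition}
Consider a code for $l$ uses of this channel, with $q\ge1$ logical qubits and error $\eps$ in diamond norm. Suppose that its encoder has depth $t$ and that each gate has at most $f\ge2$ inputs and outputs. Then $\eps\ge p^{\min\{l,f^t\}}$. If $\eps<p$, the encoder has at least $q/f$ gates.
\end{proposition}
\begin{IEEEproof}
We use the standard light cone argument. Let $z\le\min\{l,f^t\}$ be the number of channel inputs that can be reached from a given logical qubit in the circuit. With probability $p^z$ all of them are erased, and the received state then does not depend on that qubit. Two basis states differing only in that qubit thus give outputs at distance at most $2(1-p^z)$ in trace norm. Hence $2\le2\eps+2(1-p^z)$, that is, $\eps\ge p^z$. A logical qubit that enters no gate has $z\le1$, which proves the second claim.
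\end{IEEEproof}

For this channel the error is therefore at least $2^{-O(l)}$. An error of $2^{-\Omega(l)}$ requires encoding depth $\Omega(\log l)$, and at positive rate it requires $\Omega(l)$ gates.

\end{document}
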